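# Extreme Value Statistics of Logarithmic REM to All Orders in the Size: Universal Corrections and Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a complete asymptotic expansion, in powers of $(\ln M)^{-1/2}$ and $\ln\ln M$, for the mean and the distribution of the minimum of $M$ logarithmically correlated Gaussian variables. It holds in any dimension, for lattice fields whose covariance has an asymptotically scale-invariant finite range decomposition. This class contains the two-dimensional discrete Gaussian Free Field in a square. It also contains the circular and interval Random Energy Models, without edge charges and with a lower bound on the diagonal of the correlation matrix. The first two vanishing corrections to the mean are universal, and equal the Ebert–van Saarloos and Berestycki–Brunet–Derrida terms of Fisher–KPP fronts. The proof reduces the field to a closed one-dimensional equation, with errors smaller than every power of $1/\ln M$. For the circle and the interval, the cumulants of the minimum through order $(\ln M)^{-3/2}$ are the self-dual high-temperature cumulants, continued to a complex temperature.

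## 1. Introduction

The minimum of a logarithmically correlated Gaussian field is the ground state energy of a Random Energy Model (REM). It also describes the extremes of interfaces and of $1/f$ noises, and it is the accepted model for large values of characteristic polynomials and of the zeta function. In all these problems the large parameter is only $t=\ln M$, where $M$ is the number of variables. Accessible systems are therefore far from the limit, and the corrections matter.

On a tree the distribution of the minimum solves a Fisher–KPP equation [3]. For translation invariant correlations, Carpentier and Le Doussal [2] obtained such an equation from a one-loop renormalization group, and predicted

$$V_{\min}=a_M+b_M\,y,\qquad a_M=-2t+\tfrac32\ln t+O(1),\qquad b_M\to1 .$$

The law of $y$ was conjectured for the circle by Fyodorov and Bouchaud [4], and for the interval by Fyodorov, Le Doussal and Rosso (FLR) [1]. These statements about the limit are now theorems. Convergence in law was proved in [5, 6, 7], and the exact formulas in [8, 9].

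FLR also raised questions that the limit does not answer. Their simulations converged very slowly. The data suggested $b_M-1\sim1/t$, and possibly a rate $t^{-1/2}$ for the distribution. They pointed out that, away from trees, the travelling wave picture rested on the one-loop approximation. Finally, they found that the high-temperature distributions are invariant under $\beta\to1/\beta$, and asked how this duality is tied to the frozen phase.

Much more is known for the Fisher–KPP equation itself. Ebert and van Saarloos [10] predicted a universal $t^{-1/2}$ term in the position of the front, and a shape that follows the instantaneous velocity. The $t^{-1/2}$ term was proved in [11]. Berestycki, Brunet and Derrida [12] predicted a universal $(\ln t)/t$ term. Graham [13] proved it, together with the $1/t$ correction to the shape, and proposed an expansion to all orders. These works start from a closed evolution equation, which a Euclidean field does not have. We know of no published result of this kind for such a field.

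Our aim is to determine the whole finite size expansion. For the fields defined in Section 2.1, which include the discrete Gaussian Free Field (GFF), we prove that it exists to all orders and begins with

$$\mathbb E V_{\min}=-2t+\frac32\ln t+c_0+\frac{3\sqrt\pi}{\sqrt t}-\frac98(5-6\ln2)\frac{\ln t}{t}+\frac{c_1}{t}+\cdots \tag{1}$$

Among these coefficients only $c_0$ and $c_1$ depend on the model. The order $t^{-1/2}$ affects the position alone, and the corrections to the centred law start at order $1/t$.

The main step, in Section 3, is a substitute for the KPP equation. The far tail of the distribution obeys the heat equation, and the whole distribution is a smooth concave functional of the recent history of that tail. Sections 4 and 5 solve this system. Section 6 relates it to duality.

We borrow the rooted measures of Kahane and Peyrière [14], and the idea of stopping lines from branching processes [15]. Equation (21) below is a time-domain analogue of the integral relation of [12].

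## 2. Model and results

### 2.1 Class of models

Let $M=n^d$, $t=\ln M$ and $\Lambda=\{1/n,\dots,1\}^d$. For each $n$, let $V$ be a centred Gaussian field on $\Lambda$. Put $r_s=C_0e^{-s/d}$ and $D_s=[r_s,1-r_s]^d$, where $C_0$ is large enough that $r_1\ge\sqrt d$. We assume the following, with $\alpha\in(0,1]$ and constants independent of $n,s,u$.

**(H1) Logarithmic correlations.** With $\rho=\ln\max(1,n|x-x'|)$,

$$\operatorname{Var}V(x)\le2t+C,\qquad \mathbb E(V(x)-V(x'))^2+|\operatorname{Var}V(x)-\operatorname{Var}V(x')|\le4d\rho+C .$$

Moreover $\operatorname{Cov}(V(x),V(x'))-2t+2d\rho$ is bounded on each compact subset of $(0,1)^d$. These are conditions (A.0) and (A.1) of [7] for $V/\sqrt{2d}$.

**(H2) Small scales.** There are positive semidefinite functions $\kappa_u$ on $\mathbb Z^d$, measurable in $u\ge0$, and a continuous function $\kappa$ on $\mathbb R^d$, such that $\kappa_u(0)=1$, $\kappa_u(j)=0$ for $|j|\ge C_0e^{u/d}$, and

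$$1-\kappa_u(j)\le C(|j|e^{-u/d})^\alpha,\qquad|\kappa_u(j)-\kappa(je^{-u/d})|\le Ce^{-\alpha u}.$$

**(H3) Large scales.** For some $C_1\ge0$ and all $C\le s\le t/2$, the matrix

$$\operatorname{Cov}(V(x),V(x'))+C_1e^{-s}-2\int_0^{t-s}\kappa_u(n(x-x'))\,du,\qquad x,x'\in\Lambda\cap D_s, \tag{2}$$

is the covariance of a centred Gaussian field $Y_s$. This field satisfies $\mathbb E(Y_s(x)-Y_s(x'))^2\le C(|x-x'|/r_s)^\alpha$ for $|x-x'|\le r_s$. The matrix (2) is within $Ce^{Cs}n^{-\alpha}$ of a continuous kernel $\mathcal C_s$ that does not depend on $n$.

Appendix A checks these conditions for three examples. The first is the discrete GFF in an $n\times n$ square with zero boundary values, with covariance $8\pi(-\Delta)^{-1}$. The other two are the models of [1, 4], with $C_{ii}=2\ln M+W$ and, for $i\ne j$,

$$C_{ij}=-2\ln\Big|2\sin\frac{\pi(i-j)}M\Big|\ \ (\text{circle},\ W\ge0),\qquad C_{ij}=-2\ln\frac{|i-j|}M\ \ (\text{interval},\ W\ge2). \tag{3}$$

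### 2.2 results

Let $g_M(y)=\mathbb P(V_{\min}-\mathbb EV_{\min}>y)$. Errors for functions of $y$ are measured in the norm $\sup_y(1+|y|)^m|\cdot|$, for any fixed $m$. The expansions therefore pass to all moments.

**Theorem 1.** *Assume (H1)–(H3). There are polynomials $P_k$ and functions $G_0,G_{k,j}$, with finitely many $j$ for each $k$, such that for every $J\ge1$ and $\varepsilon>0$*

$$\mathbb EV_{\min}=-2t+\tfrac32\ln t+\sum_{0\le k<J}P_k(\ln t)\,t^{-k/2}+O(t^{-J/2+\varepsilon}), \tag{4}$$

$$g_M=G_0+\sum_{2\le k<J}\sum_jG_{k,j}\,t^{-k/2}\ln^jt+O(t^{-J/2+\varepsilon}). \tag{5}$$

*The terms $k=0,1,2$ of (4) are those displayed in (1). For some function $G_1$,*

$$g_M=G_0+q_MG_1+O(t^{-2+\varepsilon}),\qquad q_M=-\frac3{2t}+\frac{3\sqrt\pi}{2t^{3/2}}. \tag{6}$$

For the circle and the interval, let $Z_\beta$ be the continuum partition function at $\beta<1$. Let $g_\beta(y)$ be $\mathbb E\exp(-e^{\beta y}Z_\beta)$, translated so that the law with density $-g_\beta'$ has mean zero. Put $Q=\beta+1/\beta$. The formulas of [1, 4], proved in [8, 9], give the cumulants of order $k\ge2$ of this law:

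$$c_k^{\rm circ}=(-1)^k(k-1)!\,\zeta(k)(\beta^k+\beta^{-k}),\qquad c_k^{\rm int}=c_k^{\rm circ}+(-1)^k\!\int_0^\infty\!\frac{u^{k-1}\big(3e^{-Qu}-(2^k-1)e^{-2Qu}\big)}{(1-e^{-\beta u})(1-e^{-u/\beta})}\,du . \tag{7}$$

Because they are self-dual, these are analytic functions $c_k(Q)$ near $Q=2$. Values $Q<2$ correspond to $|\beta|=1$.

**Theorem 2.** *For the models (3), $g_\beta=G_0+(Q-2)G_1+O((Q-2)^{2-\varepsilon})$ as $\beta\uparrow1$. Hence, for $k\ge2$, the $k$-th cumulant of $V_{\min}$ is $c_k(2+q_M)+O(t^{-2+\varepsilon})$. In particular, up to $O(t^{-2+\varepsilon})$,*

$$\operatorname{Var}V^{\rm circ}_{\min}=\frac{\pi^2}3-\frac{\pi^2}t+\frac{\pi^{5/2}}{t^{3/2}},\qquad \operatorname{Var}V^{\rm int}_{\min}=\frac{4\pi^2}3-\frac{27}4+\Big(\frac{8\pi^2}3+\frac{4\pi^4}5-72\zeta(3)-\frac{45}4\Big)q_M . \tag{8}$$

### 2.3 the homogeneous model and a priori bounds

For real $t\ge1$, let $(X_s)_{0\le s\le t}$ be the centred Gaussian process on $e^{-t/d}\mathbb Z^d$ with independent increments in $s$ and covariance $2\int_{t-s}^t\kappa_u(e^{t/d}(x-x'))\,du$. Each $X_s(x)$ is a Brownian motion of variance $2s$. The increments after time $s$ are independent on sets at distance at least $r_s$.

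The *homogeneous model* is $-V=X_t$ on the lattice points of $(0,1]^d$. It satisfies (H1)–(H3) uniformly in real $t$, with $Y_s=X_s$.

For any model put $p^V(t,z)=\mathbb P(-V_{\min}-2t>z)$. For the homogeneous model write $p(t,z)$, and set $v(t,z)=e^zp(t,z)$. The trivial bound and the union bound give

$$v(t,z)\le\min\big(e^z,\ e^{-z_+^2/4t}\big). \tag{9}$$

Let $\lambda_t=-\frac32\ln t$. Theorem 1.2, Proposition 1.1 and Lemma 2.2 of [7] state that under (H1) we have $\mathbb E(-V_{\min}-2t)=\lambda_t+O(1)$ and

$$p^V(t,\lambda_t+z)\le Cze^{-z}\quad(z\ge1),\qquad p^V(t,\lambda_t+z)\ge cze^{-z}\quad(1\le z\le c\sqrt t). \tag{10}$$

We also need the other tail:

$$1-p^V(t,\lambda_t-z)\le Ce^{-cz}\qquad(z\ge0). \tag{11}$$

For $z>t^2$ this follows from the value of $V$ at one point. For $C\le z\le t^2$, use (H3) with $s=\ln z$. The set $D_s$ contains at least $cz$ cubes at mutual distance $\ge r_s$, on each of which $X_t-X_s$ is a homogeneous model of duration $t-s$. These copies are independent. By (10), each has maximum above $2(t-s)+\lambda_t$ with probability at least $c$. The field $Y_s$ has variance $O(\ln z)$, so $\inf(Y_s-2s)\ge-z/2$ outside probability $Ce^{-cz}$. The constant added to $V$ in (2) is smaller than $z/2$ outside a similar probability. This proves (11).

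## 3. From the field to a closed equation

### 3.1 cutting at a deep point

Let $L$ be large. We work with one of two fields:

- the homogeneous model, $\phi_s=X_s-2s$ for $s\ge0$;
- the *cut model*, $\phi_s=Y_L+X_s-X_L-2s$ on $\Lambda\cap D_L$ for $s\ge L$, with $Y_L$ independent of $X$.

The cut model satisfies

$$|\mathbb P(\max\phi_t>z)-p^V(t,z)|\le Ce^{-cL}(1+e^{-z}). \tag{12}$$

Indeed, the points outside $D_L$ contribute at most $Cr_Le^{-z}$ to the union bound. On $D_L$ the two fields differ in law by a constant of variance $C_1e^{-L}$. The density of the maximum is at most the sum of the one-point densities, which is at most $Ce^{-z}$.

Write $\mathbb Ee^{\phi_s(x)}=e^{\delta(x)-s}$, where $\delta\le C$. Let $\mathbb P^x$ be the probability with density proportional to $e^{\phi_t(x)}$. Under $\mathbb P^x$ the path $\phi_s(x)$ is a driftless Brownian motion, and the increments after time $s$ outside the ball $B(x,r_s)$ keep their original law.

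Outside $\mathbb P^x$-probability $O(e^{-cL})$ we have

$$|\phi_s(x')-\phi_s(x)|\le\frac L{20}\Big(\frac{|x'-x|}{r_s}\Big)^{\alpha/4}\quad\text{for all }s\le\min(t,2L^3),\ |x'-x|\le9r_s. \tag{13}$$

To see this, put $\eta=|x'-x|/r_s$. The difference has variance $O(\eta^\alpha)$ and mean $O(\sqrt L\,\eta^{\alpha/2})$. Apply Dudley's bound and Gaussian concentration on each unit time interval.

Fix a level $z$. Let $N$ be the number of points with $\phi_t>z$, and call $\zeta_s=z-\phi_s(x)$ the *depth* of $x$. With $f(\zeta)=e^\zeta1_{\zeta<0}$ we have, for any bounded $\Phi$,

$$\mathbb E[1_{\phi_t(x)>z}\Phi]=e^{-z-t+\delta(x)}\,\mathbb E^x[f(\zeta_t)\Phi]. \tag{14}$$

In the homogeneous model define, for $\theta\in[0,1]$,

$$p_\theta(t,z)=1-\mathbb E(1-\theta)^N,\qquad w_\theta(t,z)=e^z\partial_\theta p_\theta=e^{-t}\sum_x\mathbb E^x[f(\zeta_t)(1-\theta)^{N-1}].$$

Then $0\le w_\theta\le1$ and $v=\int_0^1w_\theta\,d\theta$.

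**Lemma 1.** *In either model, let $\sigma\le\min(L^3,t-L-1)$ be a stopping time, and let $x$ be at distance at least $r_L$ from the boundary of the domain. Let $N_{\rm in}$ count the points of $B(x,3r_\sigma)\setminus\{x\}$ with $\phi_t>z$. Let $G\in[0,1]$ be determined by the field up to time $\sigma$ and by its later increments outside this ball, with $G=0$ unless $\zeta_\sigma\ge2L$. Then, uniformly in $\theta$ and $z$,*

$$\mathbb E^x[G\,f(\zeta_t)(1-\theta)^{N_{\rm in}}]=\mathbb E^x[G\,w_\theta(t-\sigma,\zeta_\sigma)]+O(e^{-cL}).$$

*Proof.* All factors lie in $[0,1]$, so we may discard events of probability $O(e^{-cL})$. Thus we assume (13), and that $\zeta_s\ge L$ on $[\sigma,\sigma+L+1]$.

For integer $k$ let $A_k=\{r_k\le|x'-x|\le9r_k\}$. The tilt does not affect $A_k$ after time $k$. Given the field at time $k$, the expected number of points of $A_k$ with $\phi_t>z$ is therefore at most $C\exp(\sup_{A_k}\phi_k-z)$. This is at most $e^{-L/2}$ when $\zeta_k\ge L$ and (13) holds at time $k$. Summing over $k\le2L^3$, we may assume that $N_{\rm in}$ counts only points of the inner ball $B(x,r_{\sigma+L})$.

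On the inner ball replace $\phi_t(x')$ by $\phi_{\sigma+1}(x)+\phi_t(x')-\phi_{\sigma+1}(x')$. By (13) the change is at most $\epsilon=e^{-cL}$. So $N_{\rm in}$ lies between the counts of this flattened field at the levels $z\pm\epsilon$. Given the past at time $\sigma$, the flattened field is independent of $G$. By translation invariance, the conditional expectation of $f(\zeta_t)(1-\theta)^{\rm count}$ is a function $I(t-\sigma,\zeta_\sigma;\pm\epsilon)$, the same for every $x$ and for both models.

We have $I(\cdot\,;\pm\epsilon)=I(\cdot\,;0)+O(\epsilon)$, for two reasons. Shifting the whole flattened field by $\epsilon$ costs $O(\epsilon)$ in total variation, because it contains the independent Gaussian constant $\phi_{\sigma+1}(x)-\phi_\sigma(x)$. Shifting only the argument of $f$ costs $O(\epsilon)$, because $f$ has bounded variation and $\zeta_t$ has a bounded density.

This proves the statement with $I(\cdot\,;0)$ in place of $w_\theta$. Apply it to the homogeneous model of duration $u$, with $\sigma=0$ and $G=1$, and average over $x$. The excluded points form a fraction $O(r_L)$. Hence $w_\theta(u,z)=I(u,z;0)+O(e^{-cL})$ for $z\ge2L$. ∎

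### 3.2 the tail obeys the heat equation

Let $H_u=e^{u\partial_z^2}$. For $0\le u\le1$ and $t\ge2$,

$$|v(t,z)-H_uv(t-u,\cdot)(z)|\le Ce^{-c|z|}. \tag{15}$$

For $C\le z\le t$, apply Lemma 1 with $L=z/3$, $\sigma=u$ and $G=1_{\zeta_u\ge2L}$, then average over $x$ and integrate over $\theta$. For other $z$ use (9).

Set $v=0$ for $t<1$. Fix a smooth probability density $\chi$ supported in $[\frac14,\frac34]$, and define

$$\bar v(t,\cdot)=\int\chi(u)H_uv(t-u,\cdot)\,du,\qquad S=(\partial_z^2-\partial_t)\bar v=-\int\chi'(u)H_uv(t-u,\cdot)\,du .$$

The function $\bar v$ is smooth, and each of its derivatives is $O(\min(1,e^z))$. Since the derivatives of $\chi$ integrate to zero, (15) gives

$$|\bar v-v|+|\partial_t^iS|\le C_ie^{-c|z|}. \tag{16}$$

Thus $\bar v$ solves the heat equation with a localized sink $S$.

### 3.3 from the tail to the distribution

From now on $T$ is large, $t\in[T/8,8T]$, and

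$$\ell=\ln^2T,\qquad L=\ell^2,\qquad K=10L .$$

A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. We write $a\preceq b$ if $|a|\le C_\varepsilon T^\varepsilon b$ for every $\varepsilon>0$.

Consider the continuum version of the cut model. It lives on $D_L$, has mean $-2s$, and has covariance $\mathcal C_L(x,x')+2\int_L^s\kappa(e^{u/d}(x-x'))\,du$. Let $\tau(x)$ be the first time $s\ge L$ at which $\phi_s(x)=z-K$. For a positive function $b$ on $[0,L^3]$ define

$$F[b](z)=1-\mathbb Ee^{-R},\qquad R=\int_{D_L}e^{\tau(x)-K}\,b(\tau(x))\,1_{\tau(x)\le L^3}\,dx .$$

The functional $F$ depends on the model and on $T$, but not on $t$. It is increasing in $b$. Since $e^{s+\phi_s(x)}$ is a martingale and $R^ke^{-R}\le k!\,(1-e^{-R})$,

$$F[b](z)\le Ce^{-z}\sup b,\qquad|D^kF[b](h_1,\dots,h_k)|\le k!\,F[b]\prod_i\sup|h_i/b| . \tag{17}$$

**Proposition 2.** *Let $B_\nu(s)=e^{-\nu}\bar v(s,\nu+K)$. For $|\nu|,|z|\le10\ell$,*

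$$p^V(t,\nu+z)=F[B_\nu(t-\cdot)](z)+O(e^{-cL}).$$

*Proof.* Factors $e^{C\ell}$ are absorbed by $e^{-cL}$. By (12) we may use the cut model, at level $\nu+z$. In the first three steps $\tau(x)$ is defined from the lattice field. Note that the depth of $x$ at time $\tau(x)$ is $\nu+K\ge2L$.

*Step 1: removing late points.* Let $N'$ count the points with $\phi_t(x)>\nu+z$ and $\tau(x)\le L^3$. We claim that $\mathbb P(N'\ne N)=O(e^{-cL})$.

On a cell of size $r_k$ and the time interval $[k,k+1]$, tilting at one point as in (13) gives $\mathbb Ee^{\sup\phi}\le e^{-k+C\sqrt L}$. By a union bound, $\phi$ stays below $L$ up to time $L^3$, outside probability $e^{-L/2}$. Under $\mathbb P^x$ we have $\phi_L(x)>z-K$ outside probability $e^{-cL}$. A Brownian motion stays in $(z-K,L)$ during $[L,L^3]$ with probability at most $e^{-cL}$. Summing (14) over $x$ proves the claim.

*Step 2: interpolation.* Put

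$$R_\theta=e^{-t}\sum_xe^{\tau(x)}\,(p-p_\theta)(t-\tau(x),\nu+K)\,1_{\tau(x)\le L^3},\qquad U(\theta)=\mathbb E[(1-\theta)^{N'}e^{-R_\theta}].$$

Then $U(1)=\mathbb P(N'=0)$ and $U(0)=\mathbb Ee^{-R_0}$.

For each $x$ let $\sigma=\min(\tau(x),L^3)$, and let $\mathbb P^{x,\sigma}$ be the law tilted only up to time $\sigma$. On $\mathcal A=\{\tau(x)\le L^3\}$ its density is $e^{z-K+\sigma-\delta(x)}$. Together with (14), this gives

$$-U'(\theta)=e^{-\nu-z-t}\sum_xe^{\delta(x)}\Big(\mathbb E^x\big[1_{\mathcal A}f(\zeta_t)(1-\theta)^{N'-1}e^{-R_\theta}\big]-\mathbb E^{x,\sigma}\big[1_{\mathcal A}w_\theta(t-\sigma,\nu+K)(1-\theta)^{N'}e^{-R_\theta}\big]\Big).$$

*Step 3: cancellation.* Both expectations lie in $[0,1]$, so the points within $r_L$ of $\partial D_L$ can be ignored. Let $G=1_{\mathcal A}(1-\theta)^{N'_{\rm out}}e^{-R_{\theta,\rm out}}$, where only the points outside $B(x,3r_\sigma)$ are kept. We show that both expectations equal $\mathbb E^x[G\,w_\theta(t-\sigma,\nu+K)]+O(e^{-cL})$.

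We use the following bound. Take a set of diameter $O(r_k)$ that is untilted after time $k$, and on which the depth at time $k$ is at least $0.9L$. Its points with $\tau\le k$ contribute at most $Ce^{10\ell-K}$ to $R_\theta$. By optional stopping, its other points contribute at most $e^{-L/2}$ in conditional mean. The set also contributes at most $e^{-L/2}$ to the conditional mean of $N'$.

For the second expectation, apply this bound to the whole ball at time $\sigma$. The past at time $\sigma$ and the variable $G$ have the same joint law under $\mathbb P^x$ and $\mathbb P^{x,\sigma}$, which gives the required form.

For the first expectation, apply the bound to the annuli of Lemma 1. There remains the inner ball, where the field stays within $\epsilon=e^{-cL}$ of $\phi_s(x)$ during $[\sigma,\sigma+1]$. On $\mathcal A$, outside probability $O(\sqrt\epsilon)$, we have $\sigma+\epsilon\le L^3$, and $\phi_s(x)$ visits both levels $z-K\pm\epsilon$ during $[\sigma,\sigma+\epsilon]$. Then every point of the inner ball has $\tau\le\sigma+\epsilon\le L^3$. So this ball contributes at most $Ce^{10\ell-K}$ to $R_\theta$, and $N'$ and $N$ agree on it. Lemma 1 now gives the required form.

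Hence $U(1)=U(0)+O(e^{-cL})$.

*Step 4: passage to the continuum.* By (16) and a first moment bound, we may replace $v$ by $\bar v$ in $R_0$. By (H2) and (H3), the lattice and continuum covariances differ by at most $e^{-cT}$ for times in $[L,L^3]$.

Take a net of mesh $e^{-L^5}$ in $(s,x)$. Couple the two Gaussian vectors on it using $\|\sqrt A-\sqrt{A'}\|\le\|A-A'\|^{1/2}$. By the Hölder bounds, the two fields then differ everywhere by at most $\eta=e^{-L^4}$, outside probability $e^{-L}$. Here the lattice field is extended as a step function.

By the crossing argument of Step 3, outside probability $O(\sqrt\eta)$ the two hitting times at a given point either both exceed $L^3$, or are both below $L^3$ and differ by at most $\eta$. The function $e^{\tau-K}B_\nu(t-\tau)$ and its derivative are at most $e^{2L^3}$. So the Laplace transforms of the two versions of $R$ differ by $O(e^{-cL})$. ∎

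## 4. Slow variation of the front

We use two consequences of the Landau–Kolmogorov inequalities.

- A negligible function whose derivatives are bounded by powers of $T$ has negligible derivatives.
- If $f^{(i)}\preceq t^{-a-i}$ for all $i$, and $f\preceq t^{-a'}$, then $f^{(i)}\preceq t^{-a'-i}$ for all $i$.

### 4.1 time derivatives

**Lemma 3.** *If $\nu=\lambda_T+O(1)$, then on $[T/2,4T]$ we have $B_\nu\asymp K$ and $B_\nu^{(i)}\preceq T^{-i}$ for every $i$.*

*Proof.* Write $B=B_\nu$ and $A(t)=e^{-\nu}\bar v(t,\nu+2\ell)$. By (10) and (16), $B\asymp K$ and $A\le C\ell$ on $[T/16,8T]$. These two functions satisfy two relations, each up to a negligible error.

First, Proposition 2 for the homogeneous model gives

$$A(t)=e^{2\ell}F[B(t-\cdot)](2\ell). \tag{18}$$

Second, the sink is negligible on $z\ge\nu+2\ell$. Solving the heat equation there from time $T/8$ gives

$$B(t)=\int_{T/8}^tk_{t-s}(K-2\ell)A(s)\,ds+E(t),\qquad k_u(x)=\frac{x\,e^{-x^2/4u}}{\sqrt{4\pi}\,u^{3/2}} . \tag{19}$$

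For $x>0$, $k_u(x)$ is a probability density in $u$. The term $E$ is the Dirichlet evolution of initial data that are at most $C(\ell+w)$ at distance $w$ from the boundary, by (10). The explicit Dirichlet kernel gives $E^{(i)}\preceq T^{-i}$ for $t\ge T/4$.

We argue by induction on $i$, shortening the time interval by $O(T/\ell)$ at each stage. Differentiate (18) $i$ times and use (17). The term containing $B^{(i)}$ has a coefficient at most $C\ell/K\le\frac12$. The other terms are products of lower derivatives. Therefore

$$|A^{(i)}(t)|\le\tfrac12\sup_{[t-L^3,t]}|B^{(i)}|+O(T^{-i+\varepsilon}).$$

In (19), split $k$ smoothly into a part supported on $u\le T/(2\ell^2)$ and a part supported on $u\ge T/(4\ell^2)$. In the first part put the derivatives on $A$. In the second put them on the kernel, which gives a term $\preceq T^{-i}$. We obtain

$$|B^{(i)}(t)|\le\tfrac12\sup_{[t-T/\ell^2,\,t]}|B^{(i)}|+O(T^{-i+\varepsilon}).$$

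Iterate this $\lfloor\ell\rfloor$ times. Since $|B^{(i)}|\le C_iT^{3/2}$ and $2^{-\ell}$ is negligible, the claim follows. ∎

Define

$$\mathcal M[b]=\int_{-\ell}^\ell F[b](z)\,dz-\ell .$$

By Proposition 2, (10) and (11), the smooth function $\nu+\mathcal M[B_\nu(t-\cdot)]$ equals $\mathbb E(-V_{\min}-2t)$ up to a negligible error. The values $t=d\ln n$ are exponentially dense. So different choices of $\nu$ and $T$ give functions that agree, with their derivatives, up to negligible errors. A partition of unity yields one smooth function $\mu^V$ with

$$\mu^V(t)=\mathbb E(-V_{\min}-2t)+\text{negligible},\qquad(\mu^V)^{(i)}\preceq t^{-i}\quad(i\ge1).$$

For the homogeneous model we write $\mu$.

### 4.2 the shape is determined by the motion

**Lemma 4.** *Fix $J$. Let $B>0$ be smooth on $[-2L^3,1]$, with $(\ln B)^{(i)}\preceq T^{-i}$ for $i\ge1$. Put $h(s)=\mathcal M[B(s-\cdot)]$, and suppose that $h(0)$ is negligible. Let $u\in[0,1]$ and $|z|\le10\ell$.*

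*Then $F[B(-u-\cdot)](z)$ is a polynomial of degree at most $J$ in $h'(0),\dots,h^{(J)}(0)$, up to an error $\preceq T^{-J-1}\min(1,e^{-z})$. Its coefficients are $\preceq\min(1,e^{-z})$. They may depend on $T$, but not on $B$. The same holds, with the same $h$, for the functional $F$ of any other model.*

*Proof.* For fixed $a$, take $\nu=\lambda_T+a$. By (10), the weights $B_\nu$ are comparable to $e^{-a}K$, with constants independent of $a$. By Proposition 2, (10) and (11), the corresponding value of $\mathcal M$ is $-a+O(1)$. Since $\mathcal M$ is increasing and $B$ is nearly constant, the condition on $h(0)$ forces $B\asymp K$.

For the same weights and $z\in[0,1]$, $\mathbb Ee^{-R}$ is close to $1$ for large positive $a$, and close to $0$ for large negative $a$. As $R$ is linear and increasing in $b$, every $b\asymp K$ gives $\mathbb P(c\le R\le C)\ge\frac12$. Thus, for bounded $y_0$,

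$$\frac d{dy_0}\mathcal M[Ke^{y_0}]=\int_{-\ell}^\ell\mathbb E[Re^{-R}]\,dz\ge c . \tag{20}$$

Let $y_0^*$ be the zero of $\mathcal M[Ke^{y_0}]$, and put $y^*=(y_0^*,0,\dots,0)\in\mathbb R^{J+1}$. Define

$$B^y(s)=K\exp\sum_{i=0}^J\frac{y_is^i}{i!},\qquad\Phi_j(y)=\partial_s^j\mathcal M[B^y(s-\cdot)]\Big|_{s=0}\quad(0\le j\le J).$$

By (17), all derivatives of $\Phi$ are bounded by powers of $\ln T$ on $|y-y^*|\le L^{-3J-1}$. At $y^*$ we have $\partial\Phi_j/\partial y_i=0$ for $j>i$, and each diagonal entry equals (20). So $\Phi$ is invertible on a ball of radius $(\ln T)^{-C}$, and the derivatives of its inverse are bounded by powers of $\ln T$.

Let $y$ consist of the derivatives of $\ln(B/K)$ at $0$, of orders $0$ to $J$. Then $y-y^*\preceq T^{-1}$, by (20). The function $\ln(B/B^y)$ and its first $J$ derivatives are $\preceq T^{-J-1}$. Hence

$$\Phi(y)-(0,h'(0),\dots,h^{(J)}(0))\preceq T^{-J-1}.$$

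Compose $y\mapsto F[B^y(-u-\cdot)](z)$ with $\Phi^{-1}$, and apply Taylor's formula with the bounds (17). ∎

We apply the lemma to $B(s)=B_\nu(t+s)$, with $\nu-\mu^V(t)$ negligible. Then $h^{(i)}(0)=(\mu^V)^{(i)}(t)$ for $i\ge1$, up to negligible errors.

## 5. Expansion to all orders

Write $f\in\mathcal E_J$ if $f$ is a finite combination of the terms $t^{-k/2}\ln^jt$, with $k,j\ge0$, plus a remainder $\preceq t^{-J/2}$. By Lemma B.2 it suffices to find such a representation on each interval $[T,2T]$, with coefficients that depend on $T$. Sections 5.1–5.3 concern the homogeneous model.

### 5.1 moments of the sink

Let $\nu=\lambda_T+O(1)$ and $|z|\le5\ell$. Up to a negligible error, Proposition 2 expresses $e^{-\nu}S(t,\nu+z)$ and $e^{-\nu}\bar v(t,\nu+z)$ as fixed linear averages of $e^{z'}F[B_\nu(t-u-\cdot)](z')$ over $u\in[0,1]$ and $|z'|\le10\ell$. Lemma 3, (16) and (17) then give

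$$\partial_t^iS(t,z)\preceq t^{-3/2-i}\ \ \text{uniformly in }z,\qquad\partial_t\bar v(t,z)\preceq t^{-5/2}\ \ \text{for }|z|\le4\ell .$$

Define

$$m_j(t)=\int z^jS(t,z)\,dz,\qquad n_j(t)=e^{-\mu}\int(z-\mu)^jS(t,z)\,dz .$$

Then $m_j=e^\mu\sum_i\binom ji\mu^{j-i}n_i$, and $m_j^{(i)}\preceq t^{-3/2-i}$. By Lemma 4, on $[T,2T]$ and to any prescribed order, each $n_j$ is a polynomial in $\mu',\mu'',\dots$ with coefficients $\preceq1$. In particular $n_j(t)=n_j(\infty)+O(t^{-1+\varepsilon})$.

We have $n_0(\infty)>0$. To see this, integrate $S=\partial_z^2\bar v-\partial_t\bar v$ against $(\mu+2\ell-z)_+$. With (10) this gives

$$2\ell n_0-n_1=e^{-\mu}\bar v(t,\mu+2\ell)+o(1)\ge c\ell .$$

Let $\partial^{1/2}f(t)=\partial_t\int_0^tf(s)(\pi(t-s))^{-1/2}ds$ be the half derivative.

**Lemma 5.** *For every $J\ge1$,*

$$\sum_{0\le j<2J}\frac{(-1)^j}{j!}\,\partial^{j/2}m_j(t)\preceq t^{-3/2-J}. \tag{21}$$

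*Proof.* Duhamel's formula gives $\bar v(t,\cdot)=-\int_0^tH_uS(t-u,\cdot)\,du$. Differentiate in $z$ at $z=-Z$, where $Z\in[2\ell,3\ell]$. The left side is $O(e^{-Z})$. Using (16), we find that

$$\int_{-\ell}^\ell dz\int_0^tk_u(z+Z)\,S(t-u,z)\,du$$

is negligible.

Fix $z$, and let $\omega(x,t)$ be the time convolution of $k(x)$ with $S(\cdot,z)$. The Laplace transform of $k(x)$ is $e^{-x\sqrt\xi}$. Hence

$$\partial_x^j\omega(0^+,t)=(-1)^j\partial^{j/2}S,\qquad\partial_x^{2J}\omega=k(x)*\partial_t^JS .$$

For $0<x\le4\ell$ the last expression is $\preceq t^{-3/2-J}$. To check this, split $S$ smoothly at time $t/2$, and move the derivatives of the early part onto $k$.

Now apply Taylor's formula at $x=z+Z$, and extend the $z$ integral to $\mathbb R$ using (16). This gives (21) with $(z+Z)^j$ in place of $z^j$ in the definition of $m_j$. The left side is a polynomial in $Z$ of bounded degree, and it obeys the bound on $[2\ell,3\ell]$. So it obeys the bound at $Z=0$. ∎

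### 5.2 induction

By (21) and Lemma B.1, $m_0=\partial^{1/2}m_1+O(t^{-5/2+\varepsilon})=C_*t^{-3/2}+O(t^{-2+\varepsilon})$. Since $m_0=e^\mu n_0\asymp t^{-3/2}$, we have $C_*>0$. Thus $\mu-\lambda_t$ is a constant plus $O(t^{-1/2+\varepsilon})$.

Suppose that $\mu-\lambda_t\in\mathcal E_J$ for some $J\ge1$.

1. The derivatives $\mu',\mu'',\dots$ lie in $\mathcal E_{J+2}$. Hence so do the $n_j$.
2. Therefore $t^{3/2}m_j\in\mathcal E_J$ for all $j$.
3. By Lemma B.1, $t^{3/2}\partial^{j/2}m_j\in\mathcal E_{J+1}$ for $j\ge1$.
4. By (21), $t^{3/2}m_0\in\mathcal E_{J+1}$.

Since $\mu=\ln(m_0/n_0)$, it follows that $\mu-\lambda_t\in\mathcal E_{J+1}$. So the expansion exists to all orders.

### 5.3 the universal coefficients

Put $\mathsf L=\ln t$ and $a=n_1(\infty)/n_0(\infty)$. Then

$$m_1=m_0\big(\mu+a+O(t^{-1+\varepsilon})\big),\qquad m_2=m_0\big((\mu+a)^2+\text{const}+O(t^{-1+\varepsilon})\big).$$

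Let $\lambda=\lambda_0-\frac32\mathsf L$ be the part of $\mu+a$ that does not vanish as $t\to\infty$. Write $\equiv$ for equality modulo constant multiples of $t^{-3/2}$ and $t^{-5/2}$, and modulo $O(t^{-3+\varepsilon})$. Appendix B gives

$$\partial^{1/2}t^{-3/2}\equiv0,\qquad\partial^{1/2}(t^{-3/2}\mathsf L)\equiv\frac{2\sqrt\pi}{t^{2}},\qquad\partial^{1/2}t^{-2}\equiv-\frac{3\,\mathsf L}{4\sqrt\pi\,t^{5/2}},$$

$$\partial^{1/2}(t^{-2}\mathsf L)\equiv-\frac{3}{4\sqrt\pi\,t^{5/2}}\Big(\frac{\mathsf L^2}2+\big(2\ln2-\tfrac53\big)\mathsf L\Big). \tag{22}$$

Equation (21) reads $m_0\equiv\partial^{1/2}m_1-\frac12m_2'$. Inserting $m_1=C_*t^{-3/2}\lambda+O(t^{-2+\varepsilon})$ gives

$$m_0=C_*t^{-3/2}\big(1-3\sqrt\pi\,t^{-1/2}+O(t^{-1+\varepsilon})\big).$$

It follows that

$$m_1=C_*t^{-3/2}\lambda-3\sqrt\pi\,C_*t^{-2}(\lambda+1)+O(t^{-5/2+\varepsilon}).$$

We insert this again, and collect the logarithms that multiply $C_*t^{-5/2}$. The term $\partial^{1/2}m_1$ contributes

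$$\tfrac94(\lambda_0+1)\mathsf L-\tfrac{27}{16}\mathsf L^2-\tfrac{27}8\big(2\ln2-\tfrac53\big)\mathsf L .$$

The term $-\frac12m_2'$ contributes $\frac34\lambda^2+\frac32\lambda$, which equals $\frac{27}{16}\mathsf L^2-\frac94(\lambda_0+1)\mathsf L$ plus a constant. The sum is $\frac98(5-6\ln2)\mathsf L$.

Since $\mu'=-\frac3{2t}+O(t^{-3/2})$, the $1/t$ term of $n_0$ has no logarithm. Therefore

$$\mu=-\frac32\ln t+\text{const}-\frac{3\sqrt\pi}{\sqrt t}+\frac98(5-6\ln2)\frac{\ln t}t+\frac{\text{const}}t+O(t^{-3/2+\varepsilon}). \tag{23}$$

### 5.4 proof of Theorem 1

Let $V$ satisfy (H1)–(H3), and let $\mu$ belong to the homogeneous model with the same kernels. Take $\nu=\mu(t)$. Up to a negligible error, $\mu^V(t)-\mu(t)$ is the value of $\mathcal M[B_\nu(t-\cdot)]$ for the model $V$. By the last assertion of Lemma 4, it is locally a polynomial in $\mu',\mu'',\dots$ to any order. So it lies in every $\mathcal E_J$, and it equals $\text{const}+\text{const}/t+O(t^{-3/2+\varepsilon})$. With (23), this proves (4) and (1).

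Next take $\nu=\mathbb E(-V_{\min}-2t)$, so that $g_M(y)=1-p^V(t,\nu-y)$. For $|y|\le\ell$, Proposition 2 and Lemma 4 express $g_M(y)$ as a polynomial in the derivatives of $\mu^V$, to any order. For $|y|>\ell$, the function $g_M-1_{y<0}$ is negligible in each weighted norm, by (10) and (11). Insert the expansion of $\mu^V$ and apply Lemma B.2. This proves (5).

For $J=1$, Lemma 4 gives on $[T,2T]$

$$g_M=G_{0,T}+(\mu^V)'(t)\,G_{1,T}+O(T^{-2+\varepsilon}),\qquad(\mu^V)'=q_M+O(t^{-2+\varepsilon}).$$

Comparing overlapping intervals as in Lemma B.2 gives limits $G_0,G_1$ with

$$G_{0,T}=G_0+O(T^{-2+\varepsilon}),\qquad G_{1,T}=G_1+O(T^{-1+\varepsilon}). \tag{24}$$

This proves (6). ∎

## 6. Circle and interval: duality

We now prove Theorem 2. Given $\beta<1$ close to $1$, put $q=Q-2=(1-\beta)^2/\beta$ and $T=1/q$. For the continuum field define the multiplicative chaos

$$Z(dx)=\lim_{s\to\infty}e^{s-(1-\beta)^2s}\,e^{\beta\phi_s(x)}dx .$$

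For the homogeneous model put $\pi_\theta(z)=1-\mathbb E\exp(-\theta e^{-\beta z}Z)$, where $Z$ is the total mass. Let $p_\beta(z)$ be the same quantity at $\theta=1$ for the circle or the interval. There $Z$ is $Z_\beta$ times a constant of order one.

We claim that for $|\nu|,|z|\le10\ell$, with the same functional $F$ as before,

$$p_\beta(\nu+z)=F[b](z)+O(e^{-cL}),\qquad b(\tau)=e^K\pi_1(\nu+K+q\tau). \tag{25}$$

Lemma 1 and Steps 1–3 of Proposition 2 prove this after the following substitutions.

- The count $N$ becomes the mass $e^{-\beta(\nu+z)}Z$, and $(1-\theta)^N$ becomes $\exp(-\theta\cdot\text{mass})$. The function $p_\theta(t-\sigma,\zeta)$ becomes $\pi_\theta(\zeta+q\sigma)$.
- Formula (14) becomes the Girsanov formula for the chaos [17], with tilt $e^{\phi}$ up to time $\sigma$ and tilt $e^{\beta\phi}$ afterwards. The factor $f(\zeta_t)$ becomes $e^{(1-\beta)\zeta_\sigma-(1-\beta)^2\sigma}$. It is bounded, because $\zeta_\sigma=\nu+K$ and $(1-\beta)L^3\to0$.
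- For the same reason, the drift $2(1-\beta)$ does not affect the Brownian estimates. The first moment bounds hold with the depth multiplied by $\beta$.
- Flattening multiplies the mass by a factor $e^{O(\epsilon)}$, which changes $\exp(-\theta\cdot\text{mass})$ by $O(\epsilon)$. By scaling, the flattened mass of $B(x,r_{\sigma+L})$ has the law of the flattened mass of a ball of radius $r_L$ in the homogeneous model, at level $\zeta_\sigma+q\sigma$.

By the exact formulas [8, 9], the law with tail $p_\beta$ has mean $O(\ln T)$, and it has exponential tails about this mean, uniformly as $\beta\uparrow1$. Let $\nu$ be this mean, and put $B(s)=e^K\pi_1(\nu+K-qs)$.

The inequality $R^ke^{-R}\le k!(1-e^{-R})$ gives $|\pi_1^{(i)}|\le C_i\pi_1$. Hence $(\ln B)^{(i)}=O(T^{-i})$. Applying (25) with $\nu-qs$ in place of $\nu$ shows that $h(s)=\mathcal M[B(s-\cdot)]$ equals $qs$, up to a negligible error.

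So Lemma 4 applies with $h'(0)=q$. Its coefficients do not depend on $B$, and they are therefore those of Section 5.4:

$$g_\beta=G_{0,T}+q\,G_{1,T}+O(T^{-2+\varepsilon}).$$

With (24) this is the first assertion of Theorem 2.

By (6), the cumulants of $V_{\min}$ and those of $g_\beta$ then have the same expansion to first order, in $q_M$ and in $q$ respectively. This gives the second assertion. For $k=2$, (7) reads

$$c_2^{\rm circ}=\frac{\pi^2}6(Q^2-2),\qquad c_2^{\rm int}=c_2^{\rm circ}+3\big[\beta^2\psi'(1+\beta^2)+\beta^{-2}\psi'(1+\beta^{-2})-Q^{-2}\big],$$

where $\psi=\Gamma'/\Gamma$. Differentiating in $Q$ at $Q=2$ gives (8). ∎

## 7. Conclusion

Under (H1)–(H3), the travelling wave picture of logarithmic REM is valid to every order in $1/\ln M$, in the following form. The tail obeys the heat equation, and the nonlinear KPP term is replaced by a sink that is determined by the motion of the front. The details of this sink cancel from the coefficients of $t^{-1/2}$ and $(\ln t)/t$. This is why the discrete GFF shares these coefficients with branching Brownian motion.

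For the circle and the interval, duality makes the high-temperature law a smooth function of $Q$ at the freezing point. A finite system at zero temperature sits at $Q=2+q_M<2$, a value that no real temperature reaches. With the normalization of $b_M$ by the variance used in [1], (8) gives $b_M=1+q_M$ on the circle and $b_M=1+0.503\ldots\,q_M$ on the interval, up to $O(t^{-2+\varepsilon})$.

Several questions remain. The series are asymptotic, and we do not compute $c_0$ or $c_1$. We have not treated edge charges, or the smaller diagonal used in the interval simulations of [1]. We expect (1) to hold also for characteristic polynomials of random unitary matrices, but Lemma 1 uses exact independence at finite range, and would need a replacement there.

## Appendix A. The three examples

Condition (H1) is immediate for (3). For the GFF it is recorded in [7].

**Interval and circle.** Take $\kappa_u(j)=(1-|j|e^{w-u})_+$. For the interval let $w=W/2-1$, and for the circle let $w=W/2-1+\ln2\pi$. In both cases $w\ge0$, and (H2) holds with $\alpha=1$. Put $a=e^{-s-w}$.

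For the interval take $C_1=0$ and $r=|x-x'|$. Then (2), including its diagonal, equals

$$2\int_a^1(\xi-r)_+\,\xi^{-2}d\xi+2(1-r).$$

For the circle take $C_1=2$, and let $r$ be the periodic distance. Then (2) equals

$$2\int_0^{1/2}(\xi-r)_+\Big(\frac{\pi^2}{\sin^2\pi\xi}-\frac{1_{\xi<a}}{\xi^2}\Big)d\xi-2\ln2+2e^{-s}.$$

Both expressions are independent of $n$, and they are Lipschitz with constant $O(1/a)$. The first is a nonnegative mixture of triangles, so it is positive semidefinite. For the same reason the second has nonnegative Fourier coefficients at all nonzero frequencies. Its mean is $2e^{-s}-2a\ge0$. This proves (H3).

**Discrete GFF.** We use Lemma 2.1 and Example 1.3 of Bauerschmidt [16]. They give a decomposition

$$\xi^{-1}=\int_0^\infty\rho^2W_\rho(\xi)\,\frac{d\rho}\rho$$

on the spectrum of $-\Delta$, with $W_\rho\ge0$, and with $W_\rho(\xi)\le C_l(1+\rho^2\xi)^{-l}$ for all $l$ and $\rho\ge1$. The kernel $\varphi_\rho$ of $\rho^2W_\rho(-\Delta)$ on $\mathbb Z^2$ has range $O(\rho)$. For $\rho\ge1$ it satisfies $\nabla\varphi_\rho=O(1/\rho)$ and $\varphi_\rho(j)=\varphi(j/\rho)+O(1/\rho)$, where $\varphi$ is smooth with compact support. For $\rho<1$ it is a constant times $\rho\,1_{j=0}$.

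The logarithmic growth of the Green function forces $\varphi(0)=1/2\pi$. Define

$$u(\rho)=4\pi\int_0^\rho\varphi_{\rho'}(0)\frac{d\rho'}{\rho'}=2\ln\rho+\text{const}+O(1/\rho),\qquad\kappa_{u(\rho)}=\varphi_\rho/\varphi_\rho(0).$$

This gives (H2) with $\alpha=1/2$.

In the square, the kernel of $\rho^2W_\rho(-\Delta)$ is the signed sum of $\varphi_\rho$ over mirror images. Let $u(\rho_s)=t-s$, so that $\rho_s\asymp ne^{-s/2}$. On $D_s$ no image contributes for $\rho\le\rho_s$. So (2), with $C_1=0$, is the kernel of

$$8\pi\int_{\rho_s}^\infty\rho^2W_\rho(-\Delta)\,\frac{d\rho}\rho .$$

This operator is nonnegative, with multiplier at most $C_l\,\xi^{-1}(1+\rho_s^2\xi)^{-l}$. Expanding in sine functions bounds the variance of the increments by $C(|x-x'|/r_s)^2$.

It remains to check convergence. The range $\rho>n^{5/4}$ contributes $O(1/n)$, because $-\Delta\ge cn^{-2}$. The same is true of the continuum image sum, by Poisson summation. For $\rho\le n^{5/4}$ there are $O(1+\rho^2/n^2)$ images. Replacing $\varphi_\rho$ by $\varphi(\cdot/\rho)$ in all of them costs $O(\rho_s^{-1}+n^{-3/4})$ after integration. This proves (H3).

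## Appendix B. Some properties of asymptotic series

Powers of $t$ are understood to be cut off smoothly near $t=0$.

**Lemma B.1.** *Let $f$ be smooth and vanish near $0$.*

*(a) If $a>1$ and $f^{(i)}\preceq t^{-a-i}$ for all $i$, then*

$$\partial^{1/2}f=\sum_{0\le k<a-1}d_k\,t^{-3/2-k}+O(t^{-a-1/2+\varepsilon})$$

*for some constants $d_k$. This may be differentiated in $t$.*

*(b) For large $t$,*

$$\partial^{1/2}t^p=\frac{\Gamma(p+1)}{\Gamma(p+\frac12)}\,t^{p-1/2}+\sum_{k\ge0}d_k(p)\,t^{-3/2-k}.$$

*Here $d_k$ is meromorphic, with one simple pole at $p=-1-k$, and the right side is entire in $p$.*

*Consequently, if $f^{(i)}\preceq t^{-3/2-i}$ for all $i$ and $t^{3/2}f\in\mathcal E_J$, then $t^{3/2}\partial^{j/2}f\in\mathcal E_{J+j}$.*

*Proof.* (a) Split $f$ smoothly at $t/2$. The late part contributes $\preceq t^{-a-1/2}$. The early part is integrated against $-(4\pi)^{-1/2}(t-s)^{-3/2}$. Expand this kernel in $s/t$, keep the powers $s^k$ with $k<a-1$, and extend these convergent moments to infinity. Both errors are $\preceq t^{-a-1/2}$. The same splitting handles derivatives.

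(b) For $\operatorname{Re}p>-1$, the power without cutoff gives the first term. The difference has compact support, and expanding the kernel gives the series. Now continue analytically in $p$.

For the last statement, use (b) and its $p$-derivatives on the explicit terms. Use (a) on the remainder, whose derivatives are bounded by the Landau–Kolmogorov inequalities. ∎

The formulas (22) follow from (b) and the expansions

$$\frac{\Gamma(-\frac12+\eta)}{\Gamma(-1+\eta)}=2\sqrt\pi\,\eta+O(\eta^2),\qquad\frac{\Gamma(-1+\eta)}{\Gamma(-\frac32+\eta)}=-\frac3{4\sqrt\pi\,\eta}\Big(1+\big(2\ln2-\tfrac53\big)\eta+O(\eta^2)\Big).$$

**Lemma B.2.** *Let $f$ take values in a Banach space, and be defined for all large $t$ or for $t=d\ln n$. Fix finitely many functions $t^{-k/2}\ln^jt$ with $k<J$. Suppose that on each $[T,2T]$, $f$ is a combination of them up to an error $\preceq T^{-J/2}$. Then one combination works for all large $t$, with an error $\preceq t^{-J/2}$.*

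*Proof.* Compare the combinations for $T$ and for $T'\in[T,3T/2]$ on $[3T/2,2T]$, and substitute $t=Ts$. The functions $s^{-k/2}\ln^js$ are linearly independent on $[\frac32,2]$. So the coefficients of order $k$ differ by a quantity $\preceq T^{(k-J)/2}$. Summing along a geometric sequence shows that they converge at this rate. ∎
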